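\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}

\title{Random walks in the Caucal hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic verification is well understood on pushdown graphs, which lie at the first level of the Caucal hierarchy. We ask how far up this hierarchy the simple random walk can be analysed, on connected undirected graphs of bounded degree. On algebraic trees, recurrence is decidable and the return probability is computable, although it may be transcendental. This also holds for nearest-neighbour walks whose positive rational probabilities are attached to the rules of the grammar. One monadic interpretation higher, at the second level, recurrence of the simple random walk is $\Pi^0_2$-complete and the return probability can be a non-computable real, even for trees of degree three and growth $O(n^{2+\varepsilon})$. In contrast, at every level the spectral radius is computable, and one can decide whether it equals $1$, that is, whether the graph is amenable.
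\end{abstract}

\section{Introduction}

The verification of an infinite-state system starts from a finite description of its graph. A large supply of such descriptions comes from the Caucal hierarchy~\cite{Caucal,CW}, which is built from finite graphs by alternating unfoldings and monadic second-order (MSO) interpretations. The first round yields the regular trees and then the graphs of level~1, which include pushdown graphs. The second round yields the algebraic trees and then the graphs of level~2. Every graph in the hierarchy has a decidable MSO theory.

Much less is known once probabilities are added. Esparza, Ku\v{c}era and Mayr~\cite{EKM} showed that qualitative PCTL is decidable for probabilistic pushdown automata, and that reachability probabilities solve polynomial systems. Bertrand and Morvan~\cite{BM} recast these results for graph grammars, on the grounds that stochastic properties depend on the structure of the graph and not on its encoding. Among the directions they proposed are the study of structural restrictions and the move to higher levels of the hierarchy. Kobayashi, Dal Lago and Grellois~\cite{KDG} later proved that almost-sure termination is undecidable for probabilistic recursion schemes of order~2. Decidable classes have been obtained by limiting how often a program uses its arguments~\cite{LMO,DFP}, and in these classes termination probabilities are again algebraic.

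These higher-order results concern programs. The reduction of~\cite{KDG} uses irreversible moves, and coins whose bias the program computes. It says nothing about the Markov chain that an undirected graph determines by itself, its \emph{simple random walk}, where each move goes to a uniformly chosen neighbour. Three questions about this walk are classical. Is it recurrent? What is the probability of returning to the start? Does the probability of being there at time $n$ decay exponentially?

In this paper, we locate each of these questions in the hierarchy, for connected undirected graphs of bounded degree.
\begin{itemize}
\item On algebraic trees, recurrence is decidable and the return probability is computable (Theorems~\ref{th:type} and~\ref{th:approx}). Here the rules of the grammar may carry arbitrary positive rational weights. The return probability can be transcendental, so the polynomial systems used at level~1 cannot describe it.
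\item At level~2, recurrence of the simple random walk is $\Pi^0_2$-complete, and the return probability can be non-computable (Theorem~\ref{th:undec}). This happens on trees of degree~3 and growth $O(n^{2+\varepsilon})$. Neither bound can be improved, since degree~2 and growth $O(n^2)$ each force recurrence.
\item At every level, exponential decay is decidable and its rate is computable. When the decay is exponential, the return probability is computable too (Theorem~\ref{th:amen}).
\end{itemize}
As a by-product, almost-sure termination of probabilistic recursion schemes is $\Pi^0_2$-complete, a question stated as open in~\cite{DFP}.

The closest earlier results are the following. Recurrence criteria for trees with finitely many cone types appear in~\cite{Lyons,NW}, and for finite Markov chains with a back button in~\cite{Fagin}. Our first result passes from a finite system to a pushdown system. Recurrence and stability problems were known to be undecidable for walks on grids~\cite{Gamarnik} and for walks with computable weights~\cite{FHY}. Our trees have no weights, and their MSO theory is decidable. Amenable trees are characterised in~\cite{Gerl,FM}. We give a criterion for all our graphs, and decide it with a theorem of Parys~\cite{Parys}.

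\section{Higher-order graphs and their random walks}

\subsection{Graphs and the Caucal hierarchy}

By a \emph{graph} we mean an infinite, connected, undirected simple graph $G$ of bounded degree, with a root $o$. We write $\Delta$ for its maximal degree, and $\partial F$ for the set of edges with exactly one endpoint in a set $F$.

A \emph{presentation} of $G$ consists of a recursion scheme, which generates a ranked tree $\T$, and of MSO formulae that define in $\T$ the vertices, the edges and the root of $G$. By~\cite{Caucal,CW}, $G$ is at \emph{level $n$} of the Caucal hierarchy if and only if it has a presentation whose scheme is safe and of order at most $n-1$. Schemes of order~1 are always safe, and generate the \emph{algebraic trees}. All graphs are given by presentations. Our positive results use schemes of higher order only through the next theorem.

\begin{theorem}[\cite{Ong,Parys}]\label{th:logic}
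Given a recursion scheme generating $\T$, one can decide whether $\T$ satisfies a given MSO sentence. Given an MSO formula $\varphi(X)$, one can also decide whether it holds in $\T$ for arbitrarily large finite sets $X$.
\end{theorem}

In particular, one can compute $\Delta$ and every ball around $o$.

Let $p_n(x,y)$ be the probability that the simple random walk started at $x$ is at $y$ after $n$ moves. The \emph{return probability} $\ret$ is the probability that the walk started at $o$ visits $o$ again. The walk is \emph{recurrent} if $\ret=1$ and \emph{transient} otherwise. Thus recurrence is the qualitative PCTL property $\mathbf{X}^{\ge1}\mathbf{F}^{\ge1}o$ of the root. A real number is \emph{computable} from an input if an algorithm approximates it to any requested precision.

The \emph{spectral radius} and the \emph{isoperimetric constant} of $G$ are
\[
\rho=\limsup_{n}p_n(o,o)^{1/n},\qquad
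h=\inf\bigl\{|\partial F|/|F| : F\text{ finite and non-empty}\bigr\}.
\]
The graph is \emph{amenable} if $h=0$. We use the following facts~\cite[Chapter~6]{LP}. The number $\rho$ is the $\ell^2$-norm of the symmetric matrix $S$ with $S(x,y)=(\deg x\,\deg y)^{-1/2}$ on edges and $0$ elsewhere. Moreover,
\begin{equation}\label{eq:cheeger}
\frac{h^2}{2\Delta^2}\le 1-\rho\le h,\qquad p_n(x,y)\le\sqrt{\Delta}\,\rho^n .
\end{equation}
So $G$ is amenable exactly when $\rho=1$.

\subsection{Probabilistic algebraic trees}

\begin{definition}
A \emph{first-order grammar} consists of a finite ranked alphabet of non-terminals, an axiom $Z$ of arity $0$, and a finite family of rules $A(x_1,\dots,x_k)\to t$, where $t$ is a finite term over the non-terminals and $x_1,\dots,x_k$. Such a rule rewrites a term $A(t_1,\dots,t_k)$, at its root only, into $t[t_1/x_1,\dots,t_k/x_k]$.

The nodes of the \emph{generated tree} are the finite words of rules that can be applied successively to $Z$. The parent of a non-empty word is obtained by deleting its last rule. The \emph{head} of a node is the root symbol of the term it produces.
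\end{definition}

We assume that $Z$ has a rule. Labels aside, the generated trees are the algebraic trees: put a scheme of order~1 in Greibach normal form~\cite{Courcelle}, with non-terminals standing for the inner terminals, and read an equation $A(\bar x)=g(t_1,\dots,t_m)$ as $m$ rules $A(\bar x)\to t_i$.

\begin{definition}
A \emph{probabilistic algebraic tree} is given by a first-order grammar and a positive rational weight $\lambda(\tau)$ for each rule $\tau$. Let $\Lambda_A$ be the total weight of the rules for $A$. From a non-root node $w$ with head $A$, the walk moves to the child $w\tau$ with probability $\lambda(\tau)/(1+\Lambda_A)$, and to the parent with probability $1/(1+\Lambda_A)$. From the root it moves to $\tau$ with probability $\lambda(\tau)/\Lambda_Z$.
\end{definition}

\begin{remark}
Every positive rational distribution on the rules of $A$ and the move to the parent arises in this way. The model is thus a probabilistic pushdown system that may undo its last move, including a pop. The weights $\lambda\equiv1$ give the simple random walk.
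\end{remark}

\begin{example}\label{ex:run}
Our running example has all weights equal to $1$, and the seven rules
\[
Z\to A(B),\qquad A(x)\to A(C(x))\mid A(C(x))\mid x,\qquad C(x)\to x,\qquad B\to B\mid B .
\]
The nodes with head $A$ form a binary tree. Each such node of depth $n$ also carries a path of $n$ edges, which ends at the root of another full binary tree.
\end{example}

\subsection{Connection between random walks and electrical networks}

Consider a locally finite rooted tree in which the edge above each non-root node $w$ has a \emph{resistance} $r(w)>0$ and a \emph{conductance} $c(w)=1/r(w)$. The associated walk chooses among the incident edges proportionally to their conductances. For a probabilistic algebraic tree, extend $\lambda$ multiplicatively to words. Its walk is then the one given by $c(w)=\lambda(w)$.

A \emph{branch} is an infinite path from the root. For a probability measure $\theta$ on branches, let $\theta(w)$ be the mass of the branches through $w$. The \emph{energy} of $\theta$ and the \emph{resistance of the tree} are
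\[
\En(\theta)=\sum_{w}r(w)\,\theta(w)^2,\qquad \Res=\inf_\theta\En(\theta)\in(0,\infty].
\]
We write $\Res(w)$ for the resistance of the subtree rooted at $w$, and $\mathcal C(w)=1/\Res(w)$.

\begin{proposition}[{\cite[Chapters~2 and~3]{LP}}]\label{pr:elec}
Let $c_o$ be the total conductance of the edges at the root.
\begin{enumerate}
\item $1-\ret=1/(c_o\Res)$. In particular, the walk is recurrent if and only if $\Res=\infty$.
\item $\Res$ is the non-decreasing limit of the effective resistances between the root and depth $n$.
\item $\mathcal C(w)=\sum_z \mathcal C(z)/(1+r(z)\,\mathcal C(z))$, where $z$ ranges over the children of $w$.
\item The expected time to return to the root is $2\sum_w c(w)/c_o$.
\end{enumerate}
\end{proposition}

For any set $\Pi$ of non-root nodes, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\theta(\text{branches meeting }\Pi)^2\le\Bigl(\sum_{w\in\Pi}c(w)\Bigr)\Bigl(\sum_{w\in\Pi}r(w)\,\theta(w)^2\Bigr).
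\end{equation}

\section{Verification of random walks}

\subsection{Recurrence for probabilistic algebraic trees}

We decompose the branches of the tree, not the trajectories of the walk. A branch is a run of a pushdown system, so it can be cut at its minima as in~\cite{EKM}.

Let $u$ be a non-empty word of rules that applies to the term $A(x_1,\dots,x_k)$. If the result is $x_i$, then $u$ \emph{sinks from $A$ to $i$}. Otherwise the result has a non-terminal $B$ at its root, and $u$ is \emph{local from $A$ to $B$}. The following facts are immediate.
\begin{itemize}
\item[(a)] A non-empty prefix of a local word is local. A local word never turns a term into a variable.
\item[(b)] The product of local words from $A$ to $B$ and from $B$ to $C$ is local from $A$ to $C$.
\item[(c)] A non-empty word that applies to some term either is local or has a unique prefix that sinks.
\end{itemize}
A \emph{step} is a local word with no proper local suffix. A \emph{loop at $A$} is a non-empty product of consecutive steps that starts from $A$, and in which the last step is the only one ending in $A$. Let $M_{AB}$ be the total weight of the steps from $A$ to $B$, and $L_A$ the total weight of the loops at $A$. Both lie in $[0,\infty]$.

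\begin{lemma}\label{le:steps}
Every local word and every branch has a unique factorisation into steps. The numbers $M_{AB}$ and $L_A$ are infinite or algebraic, and can be computed exactly.
\end{lemma}

\begin{proof}
The shortest local suffix of a local word is a step, and what precedes it is empty or local. This gives a factorisation. It is unique because no step is a proper suffix of another.

Let $\tau_1\tau_2\cdots$ be a branch. Call $n\ge0$ a \emph{minimum} if $\tau_{n+1}\cdots\tau_m$ is local for all $m>n$. The position $0$ is a minimum, since $Z$ has no arguments. Among the positions beyond any given one, a position with a smallest term is a minimum, because a sinking word produces a proper subterm. Hence there are infinitely many minima. The factor between two consecutive minima is a step: by (a) and (b), a proper local suffix would start at a further minimum. Conversely, in any factorisation into steps the cut points are minima, again by (a) and (b). No other position is a minimum, by the definition of a step.

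Now fix a rule $\tau: A(\bar x)\to t$ and a position $p$ of $t$. Suppose that the path from the root of $t$ to $p$ leaves the symbols $C_1,\dots,C_n$ through their arguments $i_1,\dots,i_n$. Say that $v$ \emph{descends to $p$} if $v=v_1\cdots v_n$, where $v_j$ sinks from $C_j$ to $i_j$. By (c), the word $v$ determines $p$ and the $v_j$. Also by (c), every word that applies to $t$ is a descending word followed by an empty or local word.

It follows that $\tau v$ sinks to $i$ exactly when $v$ descends to a position labelled $x_i$. It also follows that if $\tau v$ is a step to $B$, then $v$ descends to a position labelled $B$. The converse holds as well. Indeed, a non-empty suffix of such a $v$ begins with a non-empty suffix of some $v_j$. The latter turns some term into a variable, so by (a) the former is not local.

Let $D_{A,i}$ be the total weight of the words sinking from $A$ to $i$, and put $D(t,p)=\prod_jD_{C_j,i_j}$. With $0\cdot\infty=0$, we obtain
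\[
D_{A,i}=\sum_{\tau:A(\bar x)\to t}\lambda(\tau)\sum_{p\text{ labelled }x_i}D(t,p),\qquad
M_{AB}=\sum_{\tau:A(\bar x)\to t}\lambda(\tau)\sum_{p\text{ labelled }B}D(t,p).
\]
The decomposition is an unambiguous context-free grammar for the sinking words, so the $D_{A,i}$ are the least solution of their equations in $[0,\infty]$. Likewise, $L_A$ is the coordinate $X_A$ of the least solution of $X_B=M_{BA}+\sum_{C\ne A}M_{BC}X_C$. After a case distinction on the infinite coordinates, these least solutions are first-order definable over the reals. Tarski's theorem~\cite{Tarski} concludes.
\end{proof}

Call a non-terminal $A$ \emph{expanding} if $L_A>1$, and call a node \emph{good} if its head is expanding.

\begin{lemma}\label{le:good}
\begin{enumerate}
\item One can compute a rational $K$ such that $\Res(w)\le K/\lambda(w)$ for every good node $w$.
\item If $\En(\theta)<\infty$, then $\theta$-almost every branch contains infinitely many good nodes.
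\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $A$ be expanding. By enumeration, find a finite set of loops at $A$ with total weight $\sigma>1$. Let $\ell$ be their maximal length, and let $\kappa=\max(1,1/\min_\tau\lambda(\tau))^\ell$. Below a node $w$ with head $A$, draw loops $u_1,u_2,\dots$ from this set independently, choosing $u$ with probability $\lambda(u)/\sigma$. Let $\theta$ be the law of $u_1u_2\cdots$.

Suppose that this word has the prefix $z$, and let $y=u_1\cdots u_j$ be the longest complete product that is a prefix of $z$. Then $|z|-|y|<\ell$. So there are at most $\ell$ candidates for $y$, and each satisfies $\lambda(y)\le\kappa\lambda(z)$ and $j>|z|/\ell-1$. By Lemma~\ref{le:steps}, a candidate has at most one factorisation into loops, which has probability at most $\lambda(y)\sigma^{-j}$. Hence $\theta(z)\le\ell\kappa\,\sigma^{1-|z|/\ell}\lambda(z)$. Since the masses at each depth sum to $1$,
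\[
\lambda(w)\,\Res(w)\le\sum_{z}\frac{\theta(z)^2}{\lambda(z)}\le\ell\kappa\sum_{n\ge1}\sigma^{1-n/\ell}.
\]
Take $K$ above this bound for every expanding $A$.

2. On every branch, some head $A$ occurs at infinitely many minima. The branch then belongs to the set $\Omega_w$ of branches $wu_1u_2\cdots$, where $w$ is a node with head $A$ and the $u_i$ are loops at $A$. If $A$ is expanding, the branch has infinitely many good nodes. There are countably many nodes, so it suffices to show that $\Omega_w$ is null when $L_A\le1$.

Let $\Pi_n$ be the set of nodes $wu_1\cdots u_n$, for $n\ge1$. These sets are pairwise disjoint by unique factorisation. Each has total conductance $\lambda(w)L_A^n\le\lambda(w)$, and each is met by all branches of $\Omega_w$. By~\eqref{eq:cs}, the squared mass of the branches meeting $\Pi_n$ is at most $\lambda(w)\sum_{z\in\Pi_n}r(z)\theta(z)^2$. This tends to $0$, because $\En(\theta)$ is finite.
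\end{proof}

\begin{theorem}\label{th:type}
A probabilistic algebraic tree is transient if and only if it has a good node. One can decide whether it is transient, null recurrent or positive recurrent. The simple random walk on an algebraic tree is transient if and only if the tree has uncountably many branches.
\end{theorem}

\begin{proof}
A good node $w$ has $\Res(w)<\infty$, which gives $\Res<\infty$. Conversely, if $\Res<\infty$, then Lemma~\ref{le:good}(2) provides a good node.

Every non-root node is a local word from $Z$, hence a product of steps. So the heads of nodes are the non-terminals reachable from $Z$ along positive entries of $M$, and the criterion is decidable by Lemma~\ref{le:steps}. For the same reason, $\sum_wc(w)$ is the coordinate $Y_Z$ of the least solution of $Y_A=\sum_BM_{AB}(1+Y_B)$. Its finiteness is decidable, and Proposition~\ref{pr:elec}(4) settles positive recurrence.

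When $\lambda\equiv1$, the number $L_A$ counts the loops at $A$. Two loops below a node produce uncountably many branches, by unique factorisation. If there is no good node, then each set $\Omega_w$ has at most one element, and there are countably many branches.
\end{proof}

\subsection{Probability computation for probabilistic algebraic trees}

\begin{theorem}\label{th:approx}
Given a probabilistic algebraic tree and a rational $\varepsilon>0$, one can compute a rational within $\varepsilon$ of its return probability.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:type}, we may assume that the tree is transient. By Proposition~\ref{pr:elec}, it suffices to compute $\Res$, and truncations give lower bounds that converge to it. We enumerate upper bounds whose infimum is $\Res$.

Let $\Pi$ be a set of good non-root nodes, none a prefix of another, and let $\eta$ be a probability distribution on $\Pi$. For a non-empty prefix $z$ of a node of $\Pi$, let $\eta(z)$ be the mass of the nodes of $\Pi$ that extend $z$. Continuing below each $w\in\Pi$ with the measure of Lemma~\ref{le:good}(1) shows that
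\[
\Res\le U(\eta):=\sum_z r(z)\eta(z)^2+K\sum_{w\in\Pi}r(w)\eta(w)^2 .
\]
The values $U(\eta)$ with $\Pi$ finite and $\eta$ rational can be enumerated.

Let $\theta$ have finite energy, and let $\Pi_n$ consist of the prefix-minimal nodes among the good nodes of length at least $n$. By Lemma~\ref{le:good}(2), $\theta$ induces a probability distribution $\eta_n$ on $\Pi_n$, and
\[
U(\eta_n)\le\En(\theta)+K\sum_{|w|\ge n}r(w)\theta(w)^2 .
\]
The last sum tends to $0$. Restricting $\eta_n$ to a finite set of mass at least $1-\delta$ and normalising multiplies $U$ by at most $(1-\delta)^{-2}$. On a finite set, $U$ is continuous in $\eta$. So the infimum of the enumerated values is at most $\En(\theta)$ for every $\theta$, and it equals $\Res$.
\end{proof}

\begin{example}
In Example~\ref{ex:run}, let $g_n$ be the probability of reaching the root from a node of depth $n$ with head $A$, and put $g_0=1$. The full binary tree has resistance $1$, so the side branch at such a node has resistance $n+1$. Therefore
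\[
2g_{n+1}-3g_n+g_{n-1}=\frac{g_n}{n+1}\qquad(n\ge1).
\]
A solution $d$ with $d_0=0$ and $d_1>0$ satisfies $2(d_{n+1}-d_n)\ge d_1/(n+1)$, so it is unbounded. Hence $g$ is the only bounded solution with $g_0=1$.

Let $I_m=\int_0^{1/2}y^m(1-y)^{-2}\,dy$. For $m\ge1$, integration by parts gives
\[
2I_{m+1}-3I_m+I_{m-1}=\int_0^{1/2}y^{m-1}\,\frac{1-2y}{1-y}\,dy=\frac{I_m}{m}.
\]
So $g_n=I_{n+1}/I_1$, and
\[
\ret=g_1=\frac{3-4\ln2}{2-2\ln2}\approx0.37 .
\]
This number is transcendental. It is therefore not a reachability probability of any probabilistic pushdown automaton with rational probabilities.
\end{example}

\subsection{Amenability and spectral radius at every level}

In this subsection $G$ is presented in a tree $\T$ generated by an arbitrary recursion scheme. Let $k$ be the maximal arity in $\T$, and let $\T_t$ be the subtree at a node $t$.

\begin{lemma}\label{le:cut}
One can compute $b\ge1$ such that, for every node $t$, at most $b$ edges of $G$ have exactly one endpoint in $\T_t$.
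\end{lemma}

\begin{proof}
Let $q$ be the quantifier rank of the formula stating that $x$ and $y$ are adjacent vertices. Classify the nodes $x\in\T_t$ by the MSO theory of rank $q$ of $(\T_t,t,x)$. The number of classes has a computable bound $m$ that does not depend on $t$. By the composition property of MSO, two nodes of one class have the same neighbours outside $\T_t$. A class with such a neighbour therefore has at most $\Delta$ elements. Take $b=m\Delta^2$.
\end{proof}

Amenability compares two unbounded quantities, which Theorem~\ref{th:logic} cannot do. The next proposition removes one of them. Its proof follows the protrusion decompositions of parameterised complexity, see~\cite{FLMS}.

\begin{proposition}\label{pr:folner}
The graph $G$ is amenable if and only if there are arbitrarily large finite sets $F$ of vertices with $|\partial F|\le2b$.
\end{proposition}

\begin{proof}
Such sets clearly give $h=0$. Conversely, suppose that every finite set with at most $2b$ boundary edges has at most $\nu$ vertices. Let $F$ be finite and non-empty, and let $X$ be the set of vertices outside $F$ with a neighbour in $F$. Then $1\le|X|\le|\partial F|$.

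Close $X$ under least common ancestors in $\T$, and add the root of $\T$. The resulting set $Y$ has at most $2|X|$ nodes. Each connected component $Q$ of $\T\setminus Y$ has a top node $s$ whose parent is in $Y$, so there are at most $k|Y|$ components. Since $Y$ is closed, $Q$ is either $\T_s$ or $\T_s\setminus\T_y$ for a single $y\in Y$. By Lemma~\ref{le:cut}, at most $2b$ edges of $G$ leave $Q$.

An edge that leaves $F\cap Q$ also leaves $Q$, since otherwise it would end in $X\cap Q=\emptyset$. Hence $|F\cap Q|\le\nu$, and
\[
|F|\le|Y|+k|Y|\nu\le2(1+k\nu)\,|\partial F| .
\]
Thus $h>0$.
\end{proof}

\begin{theorem}\label{th:amen}
Let $G$ be an infinite connected undirected graph of bounded degree, at any level of the Caucal hierarchy, or more generally presented by any recursion scheme.
\begin{enumerate}
\item It is decidable whether $G$ is amenable, that is, whether $\rho=1$.
\item The spectral radius $\rho$ is computable.
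\item If $\rho<1$, then the return probability is computable. So is the probability of $V_1\,\mathbf U\,V_2$ from $o$, for MSO-definable sets $V_1,V_2$ with $V_2$ finite.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The condition $|\partial F|\le2b$ on a set $F$ of vertices is MSO-definable in $\T$. Apply Proposition~\ref{pr:folner} and Theorem~\ref{th:logic}.

2. We compute $\rho$ from finite patterns, in the spirit of~\cite{HMT}, using Baker's layering technique~\cite{Baker}. Let $\rho_s$ be the largest eigenvalue of any principal submatrix of $S$ with at most $s$ rows. Such a submatrix is determined by an induced subgraph and the degrees in $G$ of its vertices. Theorem~\ref{th:logic} decides which of these finitely many patterns occur, so $\rho_s$ is computable. Clearly $\rho_s\le\rho\le1$. Given $L\ge2$, we compute an $s$ with $\rho_s\ge(1-1/L)\rho$.

To each node $t$ of $\T$ associate the bag consisting of $t$, if it is a vertex, and of the endpoints of all edges of $G$ whose path in $\T$ passes through $t$. This is a tree decomposition of $G$. By Lemma~\ref{le:cut}, its bags have at most $1+2b(k+1)$ elements. A finite graph of tree-width $\mathrm{tw}$ and degree at most $\Delta$ has a \emph{tree-partition} of width at most $9(\mathrm{tw}+1)\Delta$~\cite{Wood}. This means that its vertices are split into parts of at most that size, indexed by the nodes of a rooted tree, and every edge lies inside a part or joins adjacent parts. So we can compute a width $m$ that works for all finite subgraphs of $G$.

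Let $g$ be a non-negative unit vector of finite support, and take a tree-partition of the graph induced by its support. The quantity $\langle g,Sg\rangle$ is a sum of non-negative contributions of edges. For some residue $j$ modulo $L$, the edges between depths $i$ and $i+1$ with $i\equiv j$ contribute at most a fraction $1/L$ of this sum. Delete these edges.

The parts met by a remaining component form a subtree that spans at most $L$ depths, and each part has edges to at most $m\Delta$ others. So the component has at most $s=m(m\Delta)^L$ vertices. Summing over the components gives $(1-1/L)\langle g,Sg\rangle\le\rho_s$. As $S$ is symmetric and non-negative, $\rho$ is the supremum of $\langle g,Sg\rangle$ over these vectors $g$.

3. By part~2 we can compute a rational $\rho'$ with $\rho\le\rho'<1$. The probability of satisfying $V_1\,\mathbf U\,V_2$ within $n$ moves can be computed exactly. By~\eqref{eq:cheeger}, the probability of visiting $V_2$ after time $n$ is at most $|V_2|\sqrt\Delta\,(\rho')^{n+1}/(1-\rho')$. The same bound applies to returns to $o$.
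\end{proof}

\subsection{Undecidability of recurrence at the second level}

The \emph{growth} of a graph is the number of vertices within distance $n$ of its root.

\begin{theorem}\label{th:undec}
Let $\varepsilon>0$.
\begin{enumerate}
\item Recurrence of the simple random walk on graphs of level~2 is $\Pi^0_2$-complete. It is already hard for trees of maximal degree~3 and growth $O(n^{2+\varepsilon})$.
\item There is such a tree whose return probability is not a computable real.
\end{enumerate}
\end{theorem}

The walk has no memory, so the geometry has to check the computation. Branches will spell runs of a counter machine, and an error will produce a very long path. Penalising incorrect runs with a weighted automaton is a known device~\cite{ABK}. The additional difficulty here is that the many incorrect branches conduct in parallel. We overcome it by rescaling the counters at each move, so that a correct run passes every test by an exponentially large margin.

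\subsubsection{Stretched binary trees}

A function $f$ on non-empty binary words is \emph{$\N$-rational} if $f(a_1\cdots a_n)=\alpha P_{a_1}\cdots P_{a_n}\gamma$, for a row $\alpha$, a column $\gamma$ and square matrices $P_0,P_1$ over $\N$. Equivalently, $f$ is computed by a weighted automaton over $\N$. If $f\ge1$, let $T_f$ be the full binary tree in which the edge above each node $z$ is replaced by a path of $f(z)$ edges.

\begin{lemma}\label{le:stretch}
If $f\ge1$ is $\N$-rational, then $T_f$ is effectively a graph of level~2.
\end{lemma}

\begin{proof}
Let the matrices have dimension $k$. Write $x^n$ for a list of $n$ copies of $x$, and $\langle\cdots\rangle$ for a terminal symbol of the appropriate arity. Consider the scheme of order~1
\begin{align*}
Z&=A(\langle\bullet^{\alpha_1}\rangle,\dots,\langle\bullet^{\alpha_k}\rangle),\\
A(x_1,\dots,x_k)&=\mathsf{b}\bigl(\langle x_1^{\gamma_1},\dots,x_k^{\gamma_k}\rangle,\ A(t_{0,1},\dots,t_{0,k}),\ A(t_{1,1},\dots,t_{1,k})\bigr),
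\end{align*}
where $t_{a,j}=\langle x_1^{P_a(1,j)},\dots,x_k^{P_a(k,j)}\rangle$. The $\mathsf b$-nodes form a binary tree. At its node $z=a_1\cdots a_n$, the $j$th argument of $A$ has $(\alpha P_{a_1}\cdots P_{a_n})_j$ leaves $\bullet$. So for non-empty $z$, the first subtree of that node is finite and has $f(z)$ such leaves.

Take these leaves, together with the root, as vertices. Join consecutive leaves of each first subtree, in left-to-right order. Join the first leaf for $za$ to the last leaf for $z$, or to the root if $z$ is empty. These relations are MSO-definable, and they define $T_f$.
\end{proof}

\subsubsection{Encoding a counter machine}

Let $\M$ be a deterministic counter machine with $d$ counters and transitions numbered $0,\dots,q-1$. A transition has a source state, a target state, and possibly a guard $c_j=0$ or $c_j>0$. It adds to the counters a vector $e\in\{-1,0,1\}^d$ with at most one non-zero entry, and $e_j=-1$ requires the guard $c_j>0$. The machine is \emph{mortal} if it has no infinite run from any configuration. Mortality is $\Pi^0_2$-complete~\cite{KS}.

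A \emph{block} is a word
\[
\beta=0^a1\;0^t1\;0^u1\;0^{x_1}1\cdots0^{x_d}1 .
\]
Its transition is the one numbered $a\bmod q$. One should read $u$ as a unit, $x_j/u$ as the value of counter $j$, and $t$ as a tolerance. Every binary word is uniquely a product of blocks followed by a word with fewer than $d+3$ ones.

Let $\beta,\beta'$ be blocks, with primes marking the numbers in $\beta'$, and let $e$ be the vector of the transition of $\beta$. The \emph{tests} of $(\beta,\beta')$ are the integers
\[
t'-3t,\qquad 100t-u,\qquad \pm(u'-8u)-t,\qquad \pm(x_j'-8x_j-8e_ju)-t\quad(1\le j\le d),
\]
together with:
\begin{itemize}
\item $4x_j-u$, if the transition of $\beta$ has the guard $c_j=0$;
\item $3u-4x_j$, if it has the guard $c_j>0$;
\item $0$, if its target is not the source of the transition of $\beta'$.
\end{itemize}
The pair is \emph{correct} if all its tests are negative.

\begin{lemma}\label{le:sound}
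If all consecutive pairs in an infinite sequence of blocks $\beta_0,\beta_1,\dots$ are correct, then their transitions form a run of $\M$ from some counter values. If moreover $\beta_0$ has $x_j=u\,c_j$ and $t\,c_j\le u$ for all $j$, with $c\in\N^d$, then they form a run from the values $c$.
\end{lemma}

\begin{proof}
Let $t_i,u_i$ be the tolerance and the unit of $\beta_i$, and put $\bar u_i=u_i/8^i$. The tests give $0<t_i\le3^it_0$ and $|\bar u_{i+1}-\bar u_i|\le\frac{t_0}8(\frac38)^i$. So $\bar u_i$ has a limit $U$, and
\[
|\bar u_i-U|\le\tfrac{t_0}5\bigl(\tfrac38\bigr)^i .
\]
As $u_0>100t_0$, we have $U>99t_0$ and $|\bar u_i/U-1|<0.01$.

Fix a counter. Let $y_i$ be its entry in $\beta_i$ divided by $8^i$, and let $e_i$ be its change under the transition of $\beta_i$. Then
\[
|y_{i+1}-y_i-e_iU|\le\bigl(\tfrac{t_0}8+\tfrac{t_0}5\bigr)\bigl(\tfrac38\bigr)^i ,
\]
and these errors sum to at most $13t_0/25<0.01\,U$. Let $n_0$ be an integer nearest to $y_0/U$, and put $n_{i+1}=n_i+e_i$. Then $|n_i-y_i/U|<0.51$ for all $i$, so $n_i\ge0$.

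A zero guard at time $i$ gives $y_i/U<1.01/4$, hence $n_i=0$. A positive guard gives $y_i/U>3\cdot0.99/4$, hence $n_i>0$. So the $n_i$ are the values of this counter along a run.

Finally, suppose that $y_0=u_0c_j$ and $t_0c_j\le u_0$. Then $|y_0/U-c_j|\le c_jt_0/(5U)<1/2$, so $n_0=c_j$.
\end{proof}

\subsubsection{The tree of a counter machine}

For a word ending in $1$, define
\[
W(0^{n_1}1\cdots0^{n_m}1)=\prod_{i=1}^m2(n_i+1)(n_i+2).
\]
Since $\sum_{n\ge0}1/(2(n+1)(n+2))=1/2$, we have
\begin{equation}\label{eq:W}
\sum_{w\text{ ending in }1}\frac1{W(w)}=1 .
\end{equation}
Let $w$ be a non-empty binary word. Let $\beta$ be its last complete block, taken empty if there is none, and let $v$ be the rest of $w$ after $\beta$. Put
\[
r_1(w)=2^{|v|-20|\beta|}.
\]
If $w$ is a product of at least two blocks, put
\[
r_2(w)=W(w)\sum_{\ell}2^{\ell},
\]
where $\ell$ runs through the list of tests of the last two blocks. Otherwise put $r_2(w)=0$.

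Both functions are computed by weighted automata with non-negative dyadic weights. For $r_1$, the automaton guesses where the last block starts. For a term $2^\ell$, it guesses where the last two blocks start and what their transitions are, and checks the latter by counting modulo $q$. As $\ell$ is an integer linear form in the lengths of the runs of zeros, each letter then contributes a fixed power of $2$. The function $W$ is $\N$-rational, and weighted automata are closed under sums and pointwise products. Normalise the automaton for $r_1+r_2$ so that its initial and final weights are $0$ or $1$. Then $2^{p|w|}(r_1+r_2)(w)$ is $\N$-rational whenever $2^p$ clears the denominators of its weights. Choose such a $p$, with $p>20$ and $(p+1)/(p-20)\le1+\varepsilon$.

For a binary word $z$, let $\pi(z)$ consist of the letters at the positions congruent to $1$ modulo $p+1$. The other letters are padding. Define the $\N$-rational function
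\[
f(z)=\begin{cases}1+2^{pn}\,(r_1+r_2)(\pi(z))&\text{if }|z|=n(p+1),\\ 1&\text{if $p+1$ does not divide }|z|.\end{cases}
\]
The tree of the machine is $T_\M=T_f$.

\begin{lemma}\label{le:reduce}
The tree $T_\M$ has growth $O(n^{2+\varepsilon})$. Its resistance equals that of the full binary tree with the resistances
\[
r(w)=r_1(w)+r_2(w)+(2-2^{-p})\,2^{-p(|w|-1)} .
\]
\end{lemma}

\begin{proof}
As $r_1(w)\ge2^{-20|w|}$, we have $f(z)\ge2^{(p-20)m}$ when $|z|=m(p+1)$. Given $n\ge1$, let $m$ be least with $2^{(p-20)m}>n$. The ball of radius $n$ lies within the paths indexed by words of length at most $m(p+1)$. There are $O(n^{(p+1)/(p-20)})$ such paths, and each contributes at most $n+1$ vertices.

A path of $f(z)$ unit edges acts as one edge of resistance $f(z)$. Let $\theta$ be a measure on the branches of $T_\M$, and let $\theta'$ be its image under $\pi$. Fix $w$ of length $n$ and $0\le j\le p$. Exactly $2^{p(n-1)+j}$ words $z$ of length $(n-1)(p+1)+1+j$ satisfy $\pi(z)=w$, and their masses sum to $\theta'(w)$. Hence
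\[
\sum_z\theta(z)^2\ge2^{-p(n-1)-j}\,\theta'(w)^2 ,
\]
with equality when the padding consists of fair coins independent of everything else. Multiply by the common value of $f(z)$ and sum over $j$ and $w$. This gives $\En(\theta)\ge\sum_wr(w)\theta'(w)^2$, and equality can be attained for every $\theta'$.
\end{proof}

From now on we work in the binary tree with the resistances $r$. The last term of $r(w)$ is at most $2^{2-|w|}$.

Let $\xi$ be a configuration with counter values $c$ in which a transition is enabled. Define $\beta(\xi,k)$ as the block in which $a$ is the number of that transition, $t=2^k$, $u=8^k$ and $x_j=8^kc_j$.

\begin{lemma}\label{le:gap}
There is an integer $s_\M$ such that the following holds for each such $\xi$ and each $s\ge\max(s_\M,c_1,\dots,c_d)$.
\begin{enumerate}
\item If the run from $\xi$ is infinite, then $\Res(\beta(\xi,s))\le1/2$.
\item If the run from $\xi$ is finite, then $\Res(\beta(\xi,s))\ge1$.
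\end{enumerate}
Moreover, $\Res=\infty$ if and only if $\M$ is mortal.
\end{lemma}

\begin{proof}
1. Take $s_\M\ge\max(4,q)$. Let $\xi_0,\xi_1,\dots$ be the run, and put $\beta_i=\beta(\xi_i,s+i)$. We bound the total resistance of the branch $\beta_0\beta_1\cdots$ below $\beta_0$. Fix $i$ and write $k=s+i$. The counters of $\xi_i$ are at most $k$.

At most one counter changes, and by at most one. As $8^k\ge q$, this gives $|\beta_{i+1}|\le17|\beta_i|$. So the values of $r_1$ on the nodes $\beta_0\cdots\beta_iv$, with $v$ a proper prefix of $\beta_{i+1}$, sum to at most
\[
17|\beta_i|\,2^{-3|\beta_i|}\le17\cdot2^{-2^k}.
\]
The pair $(\beta_i,\beta_{i+1})$ has at most $2d+5$ tests. Each is at most $-2^k$; for $100t-u$ this uses $k\ge4$. The word $\beta_0\cdots\beta_{i+1}$ has at most $(d+3)(k+2)$ ones, and each run of zeros has length at most $16^{k+1}$. So its value under $W$ is $2^{O(k^2)}$, with a constant that depends only on $\M$.

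The total resistance below $\beta_0$ is therefore at most
\[
4\cdot2^{-2^s}+\sum_{k\ge s}2^{O(k^2)-2^k}.
\]
This is at most $1/2$ if $s_\M$ is large enough. The point mass on the branch proves part~1.

2. Call a node \emph{faulty} if it is a product of at least two blocks and its last pair is not correct. A faulty node has a non-negative test, so $r(w)\ge W(w)$. By~\eqref{eq:W}, the faulty nodes have total conductance at most $1$.

A measure of finite energy gives mass $0$ to each branch $w0^\omega$, because $r_1$ tends to infinity along it. There are countably many such branches, so almost every branch is an infinite product of blocks.

Suppose that the run from $\xi$ is finite. Since $2^sc_j\le8^s$, Lemma~\ref{le:sound} shows that every infinite product of blocks starting with $\beta(\xi,s)$ has a faulty node. Apply~\eqref{eq:cs} in the subtree at $\beta(\xi,s)$, with $\Pi$ the set of its faulty nodes. It gives $1\le\En(\theta)$ for every $\theta$ of finite energy, which proves part~2.

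For the last claim, if $\M$ is not mortal, then part~1 gives $\Res<\infty$. Conversely, let $\theta$ have finite energy. Apply~\eqref{eq:cs} to the faulty nodes of length at least $n$. Their total conductance tends to $0$, so almost every branch has only finitely many faulty nodes. Thus some infinite sequence of blocks is correct from some point on. By Lemma~\ref{le:sound}, $\M$ is not mortal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
1. The probability of returning within $n$ moves is a computable rational. Recurrence says that for every $m$ it exceeds $1-1/m$ for some $n$, which is a $\Pi^0_2$ condition. For hardness, $T_\M$ is effectively of level~2 by Lemma~\ref{le:stretch}. It has maximal degree~3, and the required growth by Lemma~\ref{le:reduce}. By Lemmas~\ref{le:reduce} and~\ref{le:gap}, it is recurrent exactly when $\M$ is mortal.

2. Fix a machine $\M$ for which it is undecidable whether the run from a given configuration is finite. The root of $T_\M$ has degree~2, so $\ret=1-1/(2\Res)$. Suppose that this number is computable. We show that $\mathcal C(w)$ is then computable uniformly in $w$, by recursion on $|w|$.

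At the root this is the hypothesis. By Proposition~\ref{pr:elec}(3), $\mathcal C(w)=y_0+y_1$, where
\[
y_a=\frac{\mathcal C(wa)}{1+r(wa)\,\mathcal C(wa)}<\frac1{r(wa)} .
\]
By Proposition~\ref{pr:elec}(2), both $y_0$ and $y_1$ can be effectively approximated from above. Their sum is computable, so each can also be approximated from below. Hence $y_a$ is computable, and so is $\mathcal C(wa)=y_a/(1-r(wa)y_a)$.

By Lemma~\ref{le:gap}, $\mathcal C(\beta(\xi,s))$ is at least $2$ if the run from $\xi$ is infinite, and at most $1$ otherwise. We could therefore decide which case holds, a contradiction.
\end{proof}

\begin{remark}
A graph of maximal degree~2 is a ray or a line, and is recurrent. A graph of growth $O(n^2)$ is recurrent by the Nash-Williams criterion~\cite{LP}. So both the degree and the growth exponent in Theorem~\ref{th:undec} are optimal.
\end{remark}

\begin{corollary}
Almost-sure termination of the probabilistic recursion schemes of~\cite{KDG} is $\Pi^0_2$-complete, already at order~2.
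\end{corollary}

\begin{proof}
Membership follows as above, by bounding the number of reduction steps. For hardness, replace each edge of $T_\M$ by two arcs. Number the arcs leaving each vertex by the lexicographic order of their targets in the algebraic tree of Lemma~\ref{le:stretch}. Use an unused node of that tree as a start vertex, and transfer to it the arcs that leave the root. The result is a deterministic directed graph, MSO-interpreted in an algebraic tree.

Its unfolding from the start vertex is a ranked tree, effectively generated by a safe scheme of order~2~\cite{Caucal,CW}. Read the binary and ternary symbols as uniform choices, and the leaves as termination. The termination probability is then the return probability of $T_\M$.
\end{proof}

\section{Conclusion}

For connected undirected graphs of bounded degree, recurrence and the return probability of the simple random walk remain effective through the unfolding that produces algebraic trees. Both cease to be effective with the next MSO interpretation. Amenability and the spectral radius remain effective throughout the Caucal hierarchy. In particular, non-amenability is a decidable structural condition under which the probability of reaching a finite set can be approximated at every level.

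Our results on algebraic trees concern returns to the root. We do not know whether all of qualitative PCTL is decidable there, because its targets may be infinite sets. We also do not know whether the return probability can be compared exactly with a rational threshold.

\begin{thebibliography}{99}
\small
\bibitem{ABK} S.~Almagor, U.~Boker \& O.~Kupferman (2011): \emph{What's decidable about weighted automata?} In: ATVA 2011.
\bibitem{Baker} B.~S.~Baker (1994): \emph{Approximation algorithms for NP-complete problems on planar graphs}. Journal of the ACM 41(1).
\bibitem{BM} N.~Bertrand \& C.~Morvan (2010): \emph{Probabilistic regular graphs}. In: INFINITY 2010. arXiv:1011.0222.
\bibitem{CW} A.~Carayol \& S.~W\"ohrle (2003): \emph{The Caucal hierarchy of infinite graphs in terms of logic and higher-order pushdown automata}. In: FSTTCS 2003.
\bibitem{Caucal} D.~Caucal (2002): \emph{On infinite terms having a decidable monadic theory}. In: MFCS 2002.
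\bibitem{Courcelle} B.~Courcelle (1983): \emph{Fundamental properties of infinite trees}. Theoretical Computer Science 25.
\bibitem{DFP} U.~Dal Lago, G.~Fiorillo \& P.~Pistone (2026): \emph{On higher-order probabilistic verification via the weighted relational model of linear logic}. arXiv:2604.27986.
\bibitem{EKM} J.~Esparza, A.~Ku\v{c}era \& R.~Mayr (2006): \emph{Model checking probabilistic pushdown automata}. Logical Methods in Computer Science 2(1).
\bibitem{Fagin} R.~Fagin, A.~Karlin, J.~Kleinberg, P.~Raghavan, S.~Rajagopalan, R.~Rubinfeld, M.~Sudan \& A.~Tomkins (2001): \emph{Random walks with ``back buttons''}. Annals of Applied Probability 11(3).
\bibitem{FHY} A.~Finkel, S.~Haddad \& L.~Ye (2023): \emph{Introducing divergence for infinite probabilistic models}. arXiv:2308.08842.
\bibitem{FLMS} F.~Fomin, D.~Lokshtanov, N.~Misra \& S.~Saurabh (2012): \emph{Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms}. In: FOCS 2012.
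\bibitem{FM} B.~Forghani \& K.~Mallahi-Karai (2016): \emph{Amenability of trees}. arXiv:1610.09576.
\bibitem{Gamarnik} D.~Gamarnik (2002): \emph{On deciding stability of constrained homogeneous random walks and queueing systems}. Mathematics of Operations Research 27(2).
\bibitem{Gerl} P.~Gerl (1986): \emph{Eine isoperimetrische Eigenschaft von B\"aumen}. \"Osterreich. Akad. Wiss. Math.-Natur. Kl. Sitzungsber.~II 195.
\bibitem{HMT} P.~Hege, M.~Moscolari \& S.~Teufel (2024): \emph{Computing the spectrum and pseudospectrum of infinite-volume operators from local patches}. Preprint.
\bibitem{KDG} N.~Kobayashi, U.~Dal Lago \& C.~Grellois (2019): \emph{On the termination problem for probabilistic higher-order recursive programs}. In: LICS 2019. arXiv:1811.02133.
\bibitem{KS} S.~Kurtz \& J.~Simon (2007): \emph{The undecidability of the generalized Collatz problem}. In: TAMC 2007.
\bibitem{LMO} G.~Li, A.~Murawski \& L.~Ong (2022): \emph{Probabilistic verification beyond context-freeness}. In: LICS 2022.
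\bibitem{Lyons} R.~Lyons (1990): \emph{Random walks and percolation on trees}. Annals of Probability 18(3).
\bibitem{LP} R.~Lyons \& Y.~Peres (2016): \emph{Probability on Trees and Networks}. Cambridge University Press.
\bibitem{NW} T.~Nagnibeda \& W.~Woess (2002): \emph{Random walks on trees with finitely many cone types}. Journal of Theoretical Probability 15(2).
\bibitem{Ong} C.-H.~L.~Ong (2006): \emph{On model-checking trees generated by higher-order recursion schemes}. In: LICS 2006.
\bibitem{Parys} P.~Parys (2020): \emph{Recursion schemes, the MSO logic, and the U quantifier}. Logical Methods in Computer Science 16(1). arXiv:1810.04763.
\bibitem{Tarski} A.~Tarski (1951): \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.
\bibitem{Wood} D.~R.~Wood (2009): \emph{On tree-partition-width}. European Journal of Combinatorics 30(5).
\end{thebibliography}

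\end{document}
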